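\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}

\title{The Fixed-Budget Cost of Making Skewed Samples Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal-theory ranking and selection procedures apply to non-normal samples if the samples can first be converted into normal ones. We determine how accurately this can be done with a fixed budget. Take $(1+\eps)m$ samples from an unknown distribution with mean $\mu$, variance at most one, $|X-\mu|\le B$ and $|E(X-\mu)^3|\le\gamma$, where $0<\gamma\le B-1/B$. When $\eps\to0$ and $m\eps^3\to\infty$, the smallest worst-case total variation error in producing $m$ independent $\cN(\mu,1)$ samples is
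$$\exp\left\{-(1+o(1))\,\frac{\pi^2}{384\,\gamma^2}\,m\eps^3\log(1/\eps)\right\}.$$
One explicit rule, which uses neither $\gamma$ nor $B$, attains this exponent. When $m\eps^3$ has a finite positive limit outside a countable set, the error is a power of $m$ whose exponent is a step function of the limit. For fixed $\eps$ we obtain the exponential rate to first order as $\eps\to0$. The first two results extend to light-tailed distributions when $\eps\le m^{-\theta}$ for some $\theta>1/4$. The constant comes from a sharp finite version of the cubic case of Marcinkiewicz's theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A ranking and selection (R\&S) procedure samples several simulated systems in order to pick the one with the largest mean. Since Bechhofer \cite{Bechhofer}, most guarantees on the probability of incorrect selection (PIS) have been derived for normal samples. Simulation output is seldom normal. The usual remedy is to average it in batches, but for skewed output the normal approximation to an average of $m$ samples has error of order $m^{-1/2}$. This can be far larger than the PIS that is to be guaranteed.

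Dong and Zhu \cite{DongZhu} study this difficulty by sending to zero the indifference-zone parameter $\delta$, the target PIS $\alpha$, or both. These are the central limit theorem, large deviation and moderate deviation regimes. In the last one they show, for a range of relative rates, that variance-based sample sizes give $\log PIS\sim\log\alpha$. They also point to skewness as a source of pre-limit error, and observe that correcting for it by a Cornish--Fisher expansion requires the higher moments to be known. This raises a question that does not depend on any particular procedure. How many extra samples does it take before normal theory is correct to a given accuracy, when the higher moments are unknown?

We answer this question for fixed budgets, given an upper bound on the variance and a tail condition. The task is to turn $n$ samples into $m$ normal samples with the same mean, up to a total variation error that is as small as possible. This error is Le Cam's deficiency \cite{LeCam}. It bounds the change in the PIS of every procedure that is run on the converted samples. For bounded samples with variance at most one and third central moment at most $\gamma$ in absolute value, we show that error $\alpha$ requires
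\begin{equation}\label{eq:budget}
n=m+(1+o(1))\left(\frac{1152\,\gamma^2\,m^2\log(1/\alpha)}{\pi^2\log\big(m/\log(1/\alpha)\big)}\right)^{1/3}
\end{equation}
samples, and that this many suffice. The formula holds whenever $\log m\ll\log(1/\alpha)\ll m$, provided that the range of the samples is wide enough to allow skewness $\gamma$.

At the central limit theorem scale, normal approximation of statistical experiments is classical. See Carter \cite{Carter} for polynomial bounds in multinomial models and Mammen \cite{Mammen} for the value of additional observations. In \S\ref{sec:clt} we show that an extra budget of order $m^{2/3}$ lowers the optimal error through the steps $m^{-2/3},m^{-1},m^{-4/3},\dots$, up to factors $m^{o(1)}$.

At the large deviation scale, Glynn and Juneja \cite{GlynnJuneja} show that selection guarantees need prior restrictions on the tails. Comparisons between experiments at this scale have been expressed through divergences: R\'enyi divergences for two states and fixed sample sizes \cite{Mu}, and Kullback--Leibler divergences for random sample sizes \cite{LiLiu}. Lou, Bresler and Pananjady \cite{Lou} use signed kernels to convert certain known location families into normal ones, with an error that is exponentially small in the target variance. Corrections that produce nearly normal output also appear in sampling algorithms \cite{Chen}. Our result for this scale is in \S\ref{sec:ldp}.

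For individual inference tasks, Gaussian efficiency to first order is now available without normality. Examples are mean estimation \cite{LeeValiant}, confidence intervals \cite{RamdasMT}, including intervals for bounded means that are efficient in all three regimes \cite{Ming}, and best-arm identification with asymptotic error control \cite{ChoKallus}. These results control particular error probabilities and concern the leading term of the sample size. In \S\ref{sec:mdp} we reproduce the whole normal law and identify the second term. We know of no earlier sharp exponent for this deficiency.

The exponent comes from a moment problem. The extra budget leaves room to add a little noise to the sample mean, and the noise has to cancel the third cumulant without creating higher ones. By Marcinkiewicz's theorem \cite{Marcinkiewicz}, no distribution has a cubic cumulant generating function. We prove that a distribution with small skewness $g$ can have vanishing cumulants of orders $4$ through $(1+o(1))\pi^2/(48g^2)$, and no further. We also prove that every conversion rule, whether or not it adds noise, is subject to this limit.

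Several tools are borrowed. Our rule starts from the Poisson product estimator (see \cite{Beskos}), which supplies a signed kernel as in \cite{Lou}. It then matches moments by Gauss quadrature and smooths by a normal law, an idea used by Wu and Verd\'u \cite{WuVerdu} for the Gaussian channel. The moment problem is solved with the weighted polynomial method of Mhaskar and Saff \cite{MhaskarSaff,SaffTotik}.

\section{The Cost of Normality in Three Regimes}
\label{sec:main}

We treat one system at a time and scale it so that its variance bound is one. Fix $B>1$ and $0<\gamma\le B-1/B$. Let $\cF$ be the class of all distributions $F$, with arbitrary mean $\mu=\mu_F$, that satisfy
$$E(X-\mu)^2\le1,\qquad |E(X-\mu)^3|\le\gamma,$$
and the tail condition of whichever of the following assumptions is in force. Throughout, $m\to\infty$ is real and the budget $n=(1+\eps)m$ is an integer, with $\eps>0$.

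\begin{assumption}\label{ass:bdd}
$|X-\mu|\le B$ almost surely.
\end{assumption}

\begin{assumption}\label{ass:light}
$E\exp(|X-\mu|/B)\le e$. In addition, $\eps\le m^{-\theta}$ for a fixed $\theta>1/4$.
\end{assumption}

The number $B-1/B$ is the largest skewness that Assumption \ref{ass:bdd} permits at variance one. A \emph{conversion rule} is a randomized function $Y$ of $n$ i.i.d.\ samples. We study
$$\Delta(m,n):=\inf_Y\ \sup_{F\in\cF}\ d_{TV}\big(\mbox{law of $Y$ under $F$},\ \cN(\mu_F,1/m)\big).$$
The answer depends on $\eps$ and on
$$\Lambda:=\frac{m\eps^3}{4\gamma^2}.$$

\begin{remark}\label{rem:transfer}
Let $m$ be an integer, and let $Z_1,\dots,Z_m$ be independent standard normals with average $\bar Z$. If $Y\sim\cN(\mu,1/m)$ is independent of them, the variables $Y+Z_l-\bar Z$ are i.i.d.\ $\cN(\mu,1)$. So $\Delta(m,n)$ is also the optimal error in producing $m$ normal samples. Consider any procedure that takes at most $m$ samples from each of $k$ independent systems. If it is run on samples converted with error $\rho$, the probability of each event is within $k\rho$ of its normal-theory value.
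\end{remark}

We next introduce notation for moments. Let $M$ be analytic near $0$ and real on the real axis, with $M(0)>0$. Its Hankel matrices are
$$H_N(M):=\big(M^{(j+k)}(0)\big)_{0\le j,k\le N}.$$
We use Gauss quadrature in the following form \cite{Akhiezer}. If $H_{N-1}(M)$ is positive definite, there is a unique positive measure with $N$ atoms whose $k$th moment is $M^{(k)}(0)$ for $0\le k\le2N-1$. Its atoms depend continuously on these moments. Convolving two such measures shows that $H_N(M_1M_2)$ is positive definite whenever $H_N(M_1)$ and $H_N(M_2)$ are.

The same conversion rule serves in all three regimes. For $\eps<e^{-10}$ put $L=\log(1/\eps)$, $u=m\eps/L$, and
\begin{align*}
m_1&=m-m_2, & n_1&=m_1+m\eps-6u, & d_1&=m\eps-10u,\\
m_2&=m/L^4, & n_2&=m_2+4u, & d_2&=u/L.
\end{align*}
\begin{enumerate}
\item Let $c$ be the average of the first $\lfloor u\rfloor$ samples.
\item For $j=1,2$, take a Poisson$(n_j)$ number of fresh samples $X_l$, and let $\xi_l=(m_j/n_j)(X_l-c)$. With sums and products over batch $j$, set $S_j=\sum\xi_l$, $Q_j=\sum\xi_l^2$, $a_j=m_j-Q_j-d_j$ and
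$$R_j(z)=e^{d_jz^2/2}\prod_l(1+z\xi_l)\,e^{-z\xi_l+z^2\xi_l^2/2}.$$
\item Let $K_j$ be the largest integer $K\le m$ for which $H_{K-1}(R_j)$ is positive definite. Draw $W_j$ from the Gauss quadrature of $R_j$ with $K_j$ atoms, and draw an independent standard normal $Z_j$.
\item Set $Y_j=S_j+\sqrt{a_j}\,Z_j+W_j$, and return $Y=c+(Y_1+Y_2)/m$.
\end{enumerate}
If more than $n$ samples would be needed, or if some $a_j$ is negative, the rule returns $c$. We write $\hat\Delta(m,n)$ for its worst-case error over $\cF$, so that $\Delta\le\hat\Delta$.

\subsection{The Central Limit Theorem Regime}
\label{sec:clt}

In this regime $\Lambda$ stays bounded, and the error is a power of $m$, as in an Edgeworth expansion. For $\lambda>0$ let $M_\lambda(z)=\exp\{\lambda(z^2/2+z^3/6)\}$ and
$$N(\lambda):=\min\{N: H_N(M_\lambda)\mbox{ is not positive definite}\}.$$
This number is finite. Otherwise $M_\lambda$ would be a moment generating function, but $\log M_\lambda$ is not convex. We call $\lambda$ \emph{regular} if $\det H_{N(\lambda)}(M_\lambda)\ne0$. In that case the determinant is negative, and all nearby points are regular with the same value of $N$. Each $\det H_N(M_\lambda)$ is a polynomial in $\lambda$. It is positive for large $\lambda$, because the standardized moments converge to the normal ones. Hence all but countably many $\lambda$ are regular.

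\begin{theorem}\label{th:clt}
Under Assumption \ref{ass:bdd} or \ref{ass:light}, if $\Lambda$ converges to a regular $\lambda\in(0,\infty)$, then $\Delta(m,n)$ and $\hat\Delta(m,n)$ are both equal to
$$m^{-N(\lambda)/3+o(1)}.$$
\end{theorem}

The proof is in \S\ref{sec:proof}. The first values of $N(\lambda)$ are listed in Table \ref{tab:steps}.

\subsection{The Moderate Deviation Regime}
\label{sec:mdp}

In this regime the relative overhead $\eps$ vanishes while $\Lambda$ grows. The following theorem is our main result.

\begin{theorem}\label{th:mdp}
Under Assumption \ref{ass:bdd} or \ref{ass:light}, if $\eps\to0$ and $m\eps^3\to\infty$, then
$$\log\frac1{\Delta(m,n)}\ \sim\ \log\frac1{\hat\Delta(m,n)}\ \sim\ \frac{\pi^2}{384\,\gamma^2}\,m\eps^3\log\frac1\eps.$$
\end{theorem}

It is also proved in \S\ref{sec:proof}. We first draw two consequences.

\begin{corollary}\label{cor:budget}
Under Assumption \ref{ass:bdd}, if $\log(1/\alpha)/\log m\to\infty$ and $\log(1/\alpha)/m\to0$, the smallest $n$ with $\Delta(m,n)\le\alpha$ satisfies \eqref{eq:budget}.
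\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
Let $\ell=\log(1/\alpha)$, fix $A>0$, and take $\eps^3\sim1152A\gamma^2\ell/(\pi^2m\log(m/\ell))$. Then $\eps\to0$, $m\eps^3\to\infty$ and $\log(1/\eps)\sim\frac13\log(m/\ell)$. Theorem \ref{th:mdp} gives $\Delta=\alpha^{A+o(1)}$. Since $\Delta$ is nonincreasing in $n$, it remains to take $A$ close to one on either side.
\end{proof}

Now consider two independent systems with $\mu_1-\mu_2=\delta$. Suppose that $X_i/\sigma_i$ has its law in the class $\cF$ of Assumption \ref{ass:bdd}, where $\sigma_1,\sigma_2$ are fixed and known. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. We convert the samples of system $i$ with $m=2z_\alpha^2\sigma_i^2/\delta^2$, restore the scale, and select the system with the larger output.

\begin{corollary}\label{cor:pis}
Let $\delta\to0$ and $\log(1/\alpha)/\log(1/\delta)\to\infty$, and fix $A>1$. If system $i$ has relative overhead
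$$\eps_i\sim\left(\frac{144A\gamma^2\delta^2}{\pi^2\sigma_i^2\log(1/\delta)}\right)^{1/3},$$
then $|PIS-\alpha|\le\alpha^{A+o(1)}$, uniformly over the sample distributions. In particular, $PIS/\alpha\to1$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:pis}]
Exactly normal outputs would give $PIS=\alpha$. We have $m\sim4\sigma_i^2\log(1/\alpha)/\delta^2$, $m\eps_i^3\to\infty$ and $\log(1/\eps_i)\sim\frac23\log(1/\delta)$. By Theorem \ref{th:mdp}, each conversion has error at most $\alpha^{A+o(1)}$.
\end{proof}

\begin{remark}
The moderate deviation regime of \cite{DongZhu} takes $\log(1/\alpha)$ proportional to $\delta^{2-1/\beta}$ with $\beta\in(1/3,1/2)$. For bounded samples, Corollary \ref{cor:pis} covers every $\beta\in(0,1/2)$ and controls the ratio $PIS/\alpha$ itself. Its relative overhead does not depend on $\alpha$.
\end{remark}

\subsection{The Large Deviation Regime}
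\label{sec:ldp}

In this regime $\eps$ is fixed. Let $\underline I(\eps)$ and $\overline I(\eps)$ be the lower and upper limits of $-m^{-1}\log\Delta(m,\lceil(1+\eps)m\rceil)$ as $m\to\infty$.

\begin{theorem}\label{th:ldp}
Under Assumption \ref{ass:bdd}, as $\eps\to0$,
$$\underline I(\eps)\sim\overline I(\eps)\sim\frac{\pi^2}{384\,\gamma^2}\,\eps^3\log\frac1\eps.$$
In particular, both rates are positive and finite for all small $\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:ldp}]
Otherwise we could choose $\eps_k\to0$ and $m_k\ge\eps_k^{-4}$ along which the ratio of $-m_k^{-1}\log\Delta$ to the right-hand side stays away from one. This contradicts Theorem \ref{th:mdp}.
\end{proof}

\subsection{Proof of Theorems \ref{th:clt} and \ref{th:mdp}}
\label{sec:proof}

Let $\nu^*=\pi^2/96$. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. Both bounds rest on the next lemma, which is proved in Appendix \ref{app:proofs}.

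\begin{lemma}\label{lm:hankel}
Let $\Lambda\to\infty$ along a sequence. Let the functions $h=h_\Lambda$ be analytic on discs about $0$ whose radii tend to infinity, and real on the real axis. Suppose that $h(z)\to z^2/2+\beta z^3/6$ locally uniformly. Put $\cL[Q]=Q(\Lambda^{-1}\partial_z)e^{\Lambda h(z)}|_{z=0}$.

a) If $|\beta|\le1$ and $0<\nu<\nu^*$, then $H_{\lfloor\nu\Lambda\rfloor}(e^{\Lambda h})$ is positive definite for large $\Lambda$. Equivalently, $\cL[P^2]>0$ for every nonzero real polynomial $P$ of degree at most $\nu\Lambda$.

b) If $\beta=1$ and $\nu>\nu^*$, then for large $\Lambda$ there is a real polynomial $P$ of degree at most $\nu\Lambda$ with $\cL[P^2]\le-1$ and $\|P^2\|\le e^{O(\Lambda)}$.
\end{lemma}

We also use the inequalities of Nikolskii and V.~A.~Markov \cite{BorweinErdelyi}. For a polynomial $p$ of degree at most $d$, an interval $I$ and $r>0$,
\begin{equation}\label{eq:poly}
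\max_I|p|\le\frac{C(d+1)^2}{|I|}\int_I|p|,\qquad |p^{(k)}(0)|\le(d/r)^k\max_{[-r,r]}|p|.
\end{equation}
Here and below, $C$ denotes a constant that does not depend on $m$ and may change from line to line.

For Theorem \ref{th:clt}, let $N=N(\lambda)$. For Theorem \ref{th:mdp}, let $N=\lfloor\nu\Lambda\rfloor$, with a fixed $\nu\in(0,\nu^*)$ in the upper bound and a fixed $\nu>\nu^*$ in the lower bound. In every case $N$ is of order $\Lambda$. We will show that
\begin{equation}\label{eq:goal}
\hat\Delta\le\eps^{N(1-o(1))}\qquad\mbox{and}\qquad\Delta\ge\eps^{N(1+o(1))}.
\end{equation}
Theorem \ref{th:clt} follows because there $\eps=m^{-1/3+o(1)}$. Theorem \ref{th:mdp} follows on letting $\nu\to\nu^*$, because $\nu^*\Lambda=\pi^2m\eps^3/(384\gamma^2)$.

\subsubsection{The Upper Bound}

Call a nonnegative quantity \emph{negligible} if, for every fixed $A$, it is eventually below $\exp(-Am\eps^3L)$. Since $m\eps^3L\ge(\log m)/C$, this property survives taking square roots and multiplying by powers of $m$. We let $F\in\cF$ depend on $m$ in an arbitrary way, so the bounds are uniform over $\cF$.

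\emph{Truncation.} Under Assumption \ref{ass:light}, replace $F$ by its conditional law given $|X-\mu|\le m^{1/4}$. The discarded mass is at most $\exp(1-m^{1/4}/B)$, which is negligible because $m\eps^3L=o(m^{1/4})$. The law of the $n$ samples, the first six moments of $X-\mu$ and the target normal law therefore change negligibly. So under either assumption we may suppose that the variance is at most $1+\eps^{3/2}$, that $|E(X-\mu)^3|\le\gamma+o(1)$, that $E(X-\mu)^6\le C$, and that
$$|X-\mu|\le B_m,\qquad\mbox{where }B_m\eps L^2\to0.$$

\emph{The pilot and the budget.} By Bernstein's inequality,
$$P(|c-\mu|>\eps^{3/4})\le2\exp\big(-\min\{u\eps^{3/2},\,u\eps^{3/4}/B_m\}/C\big),$$
which is negligible. Next, $n_1+n_2+2u=n$. The budget can thus be exceeded only if the total Poisson count is more than $u$ above its mean. This has probability at most $\exp(-u^2/(Cm))$, which is also negligible. We may therefore ignore the budget, and condition on a value of $c$ with $|c-\mu|\le\eps^{3/4}$. The two batches are then independent.

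\emph{Typical batches.} We have $EQ_j\le(m_j^2/n_j)(1+2\eps^{3/2})$ and
$$m_j-m_j^2/n_j=(n_j-m_j)-(n_j-m_j)^2/n_j=n_j-m_j-o(u).$$
Since $m\eps^{3/2}=o(u)$, it follows that
\begin{equation}\label{eq:slack}
m_j-EQ_j-d_j\ge3u\qquad\mbox{for $j=1,2$ and large $m$.}
\end{equation}
Let $G_j$ be the event that $Q_j\le EQ_j+u$ and that $\sum\xi_l^3$ and $\sum|\xi_l|^3$ are within $m_j/L$ of their means. Bernstein's inequality for compound Poisson sums gives
$$P(G_j^c)\le5\exp\left(-\frac1C\min\left\{\frac{u^2}m,\ \frac u{B_m^2},\ \frac{m_j}{L^2},\ \frac{m_j}{LB_m^3}\right\}\right).$$
This is negligible because $B_m\eps L^2\to0$. On $G_j$ we have $a_j\ge2u$.

\emph{The quadrature.} Put $r_j=d_j/(2\gamma m_j)$ and $\Lambda_j=d_jr_j^2=2\gamma m_jr_j^3$. Then $\Lambda_1\sim\Lambda$, $\Lambda_2=\Lambda L^2$ and $r_jB_m\to0$. On $G_j$, expanding the logarithm gives
\begin{equation}\label{eq:cubic}
\Lambda_j^{-1}\log R_j(r_jz)=\frac{z^2}2+\beta_j\frac{z^3}6+O(r_jB_m),\qquad\beta_j=\frac{\sum\xi_l^3}{\gamma m_j}.
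\end{equation}
This holds uniformly on $G_j$ and for $z$ in any bounded subset of $\mathbb C$. Moreover $|\beta_j|\le1+o(1)$.

Let $N_1=N$ and $N_2=\lfloor\Lambda_2/20\rfloor$, and note that $1/20<\nu^*$. Let $\tilde R_j$ be the moment generating function of $W_j$ given the batch. We claim that on $G_j$, for large $m$,
\begin{equation}\label{eq:match}
|R_j(\ii t)-\tilde R_j(\ii t)|\le e^{C\Lambda_j}|t/r_j|^{2N_j}\qquad\mbox{for all real }t.
\end{equation}

Suppose first that $\Lambda_j\to\infty$. Then $K_j\ge N_j+1$ throughout $G_j$ for large $m$. Otherwise we could choose a sequence of offending batches along which $\beta_j$ converges, and \eqref{eq:cubic} would contradict Lemma \ref{lm:hankel}a. So $R_j$ and $\tilde R_j$ have the same derivatives at $0$ through order $2N_j$. By \eqref{eq:cubic}, $|R_j|\le e^{C\Lambda_j}$ on the disc of radius $2r_j$. For $|t|\le r_j$, Cauchy's estimates show that $R_j(\ii t)$ is within $e^{C\Lambda_j}|t/r_j|^{2N_j}$ of its Taylor polynomial of degree $2N_j-1$. The characteristic function $\tilde R_j(\ii t)$ is within $|t|^{2N_j}\tilde R_j^{(2N_j)}(0)/(2N_j)!$ of the same polynomial, and this obeys the same bound. For $|t|>r_j$ the left side of \eqref{eq:match} is at most $2$, because $|1+\ii x|\le e^{x^2/2}$ implies $|R_j(\ii t)|\le1$.

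The remaining case is $j=1$ in Theorem \ref{th:clt}. For $|\beta|\le1$, the function $\exp\{\lambda(z^2/2+\beta z^3/6)\}$ is $M_\lambda(\beta^{1/3}z)$ times a normal moment generating function. Its matrix $H_{N-1}$ is therefore positive definite. By \eqref{eq:cubic} and compactness in $\beta$, we get $K_1\ge N$ on $G_1$. If $K_1>N$, the previous argument applies. If $K_1=N$, the derivatives agree through order $2N-1$, and $r_1W_1$ is bounded by continuity of the atoms. This bounds $r_1^{2N}\tilde R_1^{(2N)}(0)$ by a constant, and \eqref{eq:match} follows as before.

\emph{Characteristic functions.} Define
$$M_j(z)=e^{S_jz+a_jz^2/2}R_j(z)=e^{m_jz^2/2}\prod_l(1+z\xi_l).$$
For a Poisson batch, $E\prod(1+f(\xi_l))=\exp(n_jEf(\xi_1))$. Together with \eqref{eq:slack}, this gives
$$EM_j(\ii t)=e^{\ii tm_j(\mu-c)-m_jt^2/2}=:\hat p_j(t),\qquad E|M_j(\ii t)|^2=e^{-(m_j-EQ_j)t^2}\le e^{-2ut^2}.$$
Let $\hat q_j(t)=E[e^{\ii tY_j};G_j]$. We use \eqref{eq:match} on $G_j$ and the Cauchy--Schwarz inequality on $G_j^c$ to obtain
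\begin{equation}\label{eq:cf}
|\hat q_j(t)-\hat p_j(t)|\le e^{-ut^2}\left(e^{C\Lambda_j}|t/r_j|^{2N_j}+P(G_j^c)^{1/2}\right).
\end{equation}
Since $r_j^2=\Lambda_j/d_j$ and $N_j$ is of order $\Lambda_j$, for every $a>0$ we have
\begin{equation}\label{eq:sup}
\sup_t\ e^{C\Lambda_j}|t/r_j|^{2N_j}e^{-at^2}\le(Cd_j/a)^{N_j}.
\end{equation}

Now write $\hat q_1\hat q_2-\hat p_1\hat p_2=\hat q_1(\hat q_2-\hat p_2)+(\hat q_1-\hat p_1)\hat p_2$. In the first term use $|\hat q_1|\le1$, \eqref{eq:cf}, and \eqref{eq:sup} with $a=u/2$. Its $L^2$ norm is negligible, because $(C/L)^{N_2}$ is. In the second term use $|\hat p_2(t)|=e^{-m_2t^2/2}$, \eqref{eq:cf}, and \eqref{eq:sup} with $a=m_2/4$. Its $L^2$ norm is at most $Cm_2^{-1/4}(C\eps L^4)^N$ plus a negligible amount.

Let $p$ be the density of $\cN(m(\mu-c),m)$, and let $q$ be the subprobability density of $Y_1+Y_2$ on $G_1\cap G_2$. Their Fourier transforms are $\hat p_1\hat p_2$ and $\hat q_1\hat q_2$. The total variation error is at most $\int(p-q)_+$. The mass of $p$ at distance more than $L\sqrt{m\Lambda}$ from its mean is negligible. On the remaining interval we apply the Cauchy--Schwarz inequality and Plancherel's theorem. Up to a negligible term, the error is then at most
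$$C(m\Lambda L^2/m_2)^{1/4}(C\eps L^4)^N=C(\Lambda L^6)^{1/4}(C\eps L^4)^N=\eps^{N(1-o(1))}.$$
This is the first half of \eqref{eq:goal}.

\subsubsection{The Lower Bound}

\emph{A hard family.} Choose $\gamma'\in(0,\gamma)$ and set $\Lambda'=m\eps^3/(4\gamma'^2)$. For Theorem \ref{th:mdp}, take $\gamma'$ so close to $\gamma$ that $\nu\Lambda/\Lambda'>\nu^*$. For Theorem \ref{th:clt}, take it so close that $\lambda'=\lim\Lambda'$ is regular and $N(\lambda')=N$.

Let $x\in(1,B)$ solve $x-1/x=\gamma'$. The mean-zero law on $\{x,-1/x\}$ has variance one and third moment $\gamma'$. For $|\tau|\le\eps^{3/2}$, let $F_\tau$ be its exponential tilt with parameter $\tau-2\eps^{3/2}$. A small negative tilt lowers the variance, since $\gamma'>0$. Hence every $F_\tau$ lies in $\cF$ for large $m$, under either assumption.

Let $\mu_0$ be the mean of $F_0$, and let $\chi$ be the cumulant generating function of $X-\mu_0$ under $F_0$. The mean of $F_\tau$ is $\mu_0+\chi'(\tau)$. On a fixed complex neighborhood of $0$,
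$$\chi(\tau)=v\tau^2/2+\kappa\tau^3/6+O(|\tau|^4),\qquad v=1+O(\eps^{3/2}),\quad\kappa\to\gamma'.$$

\emph{A positivity constraint.} Take any conversion rule with error at most $\rho\le1$ on this family. Put $Y'=\sqrt m(Y-\mu_0)$ and $S=\sum_{l\le n}(X_l-\mu_0)$. Under $F_\tau$, the absolutely continuous part of the law of $Y'$ has density
$$q_\tau(y)=q_0(y)\,e^{-n\chi(\tau)}\,E_{F_0}[e^{\tau S}\mid Y'=y].$$
The target density is $\phi(y-\sqrt m\chi'(\tau))$, where $\phi$ is the standard normal density. The $L^1$ distance between the two is at most $2\rho$. By Fubini's theorem there is $y\in[-1,1]$ for which the average of $|q_\tau(y)-\phi(y-\sqrt m\chi'(\tau))|$ over $|\tau|\le\eps^{3/2}$ is at most $\rho$. Fix this $y$.

Multiply both densities by $\phi(y)^{-1}\exp\{n\chi(\tau)-y\sqrt m\,v\tau\}$. This factor is at most $e^{C\Lambda}$ for $|\tau|\le\eps^{3/2}$. Then substitute $\tau=-\eps z/(2\gamma')$. The first density becomes a function $A(z)$ that is the Laplace transform of a nonnegative measure with bounded support. The second becomes $e^{\Lambda'h(z)}$, where
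\begin{align*}
\Lambda'h(z)&=n\chi(\tau)-\frac m2\chi'(\tau)^2+y\sqrt m\,(\chi'(\tau)-v\tau)\\
&=(nv-mv^2)\frac{\tau^2}2+(n-3mv)\frac{\kappa\tau^3}6+O\big(m|\tau|^4+\sqrt m|\tau|^2\big).
\end{align*}
We have $nv-mv^2\sim m\eps$, $n-3mv\sim-2m$ and $\sqrt m=o(m\eps)$. Therefore $h(z)\to z^2/2+z^3/6$ locally uniformly in $\mathbb C$.

It follows that there is a real polynomial $P$ of degree at most $N$ with $\|P^2\|\le e^{C\Lambda}$ and $P^2(\partial_z/\Lambda')e^{\Lambda'h}|_{z=0}\le-1$. For Theorem \ref{th:mdp} this is Lemma \ref{lm:hankel}b. For Theorem \ref{th:clt} it holds because $H_N(M_{\lambda'})$ has a negative eigenvalue. On the other hand, $P^2(\partial_z/\Lambda')A|_{z=0}\ge0$, since it is the integral of a square. The difference $f=A-e^{\Lambda'h}$ thus satisfies
\begin{equation}\label{eq:gap}
1\le e^{C\Lambda}\max_{0\le k\le2N}\ (\Lambda')^{-k}|f^{(k)}(0)|.
\end{equation}

\emph{From derivatives to values.} Let $r=\gamma'\sqrt\eps/2$. The average of $|f|$ over $[-4r,4r]$ is at most $\rho e^{C\Lambda}$, so the average of $A$ there is at most $e^{C\Lambda}$. As $A$ is nonnegative and convex, $A\le e^{C\Lambda}$ on $[-2r,2r]$. Since $|A(z)|\le A(\re z)$, we get $|f|\le e^{C\Lambda}$ on the disc $|z|\le2r$.

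Let $p$ be the Taylor polynomial of $f$ of degree $d=\lceil3NL\rceil$. On $[-r,r]$ we have $|f-p|\le2^{-d}e^{C\Lambda}\le\eps^{2N}e^{C\Lambda}$. The two inequalities in \eqref{eq:poly} now give, for $k\le2N$,
$$|f^{(k)}(0)|=|p^{(k)}(0)|\le(d/r)^k\,d^2e^{C\Lambda}(\rho+\eps^{2N}).$$
Because $d/(r\Lambda')\le CL/\sqrt\eps$, inequality \eqref{eq:gap} yields
$$1\le d^2e^{C\Lambda}(CL^2/\eps)^N(\rho+\eps^{2N}).$$
Hence $\rho\ge\eps^{N(1+o(1))}$. This is the second half of \eqref{eq:goal}. \qed

\begin{remark}
The two-point law was used only to stay inside $\cF$. The same argument applies to the tilts of any bounded law with variance one and skewness $\gamma'>0$, and by reflection to negative skewness. So the cost is incurred near every such law, even by a rule that knows the one-parameter family.
\end{remark}

\section{Comparison of the Three Regimes}
\label{sec:compare}

Theorem \ref{th:ldp} joins the large deviation regime to the moderate deviation regime. The central limit theorem regime is joined to it by
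$$N(\lambda)\sim\frac{\pi^2}{96}\lambda\qquad\mbox{as }\lambda\to\infty,$$
which is Lemma \ref{lm:hankel} with $h(z)=z^2/2+z^3/6$. The formal skewness of $M_\lambda$ is $g=\lambda^{-1/2}$. Hence the lemma and Gauss quadrature also give the finite Marcinkiewicz theorem stated in \S\ref{sec:intro}: as $g\to0$, the largest $k$ for which some distribution has skewness $g$ and vanishing cumulants of orders $4,\dots,k$ is asymptotic to $\pi^2/(48g^2)$.

The lower bound does not arise from comparing Kullback--Leibler divergences within the hard family. That family is a natural exponential family with variance at most one. So the divergence between two members with means $\mu$ and $\mu'$ is at least $(\mu-\mu')^2/2$, its value for the normal targets. By this measure $m$ samples would already be enough.

\subsection{Pre-Limit Performance}

Up to positive factors, the determinants of $H_2(M_\lambda)$, $H_3(M_\lambda)$ and $H_4(M_\lambda)$ are
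$$2\lambda-1,\qquad4\lambda^2-8\lambda-3,\qquad8\lambda^3-40\lambda^2-45.$$
Their positive roots give Table \ref{tab:steps}. Any fixed positive multiple of $m^{2/3}$ extra samples already improves on the order $m^{-1/2}$ of the Edgeworth skewness term.

\begin{table}[htb]
\centering
\caption{Optimal error, up to a factor $m^{o(1)}$, when $n-m\sim(4\lambda\gamma^2m^2)^{1/3}$.\label{tab:steps}}
\begin{tabular}{lll}
\hline
Range of $\lambda$ & $N(\lambda)$ & Error\\ \hline
$0<\lambda<1/2$ & $2$ & $m^{-2/3}$\\
$1/2<\lambda<1+\sqrt7/2$ & $3$ & $m^{-1}$\\
$1+\sqrt7/2<\lambda<5.207\ldots$ & $4$ & $m^{-4/3}$\\
\hline
\end{tabular}
\end{table}

We note four limitations. a) The constants in our rule were chosen to simplify the proof, and we make no claim about its performance at small sample sizes. b) The lower bound concerns reproducing the normal law. A single procedure may be calibrated at lower cost. c) The lower bound uses a fixed budget and lets the variance move below its bound. It does not cover random sample sizes or an exactly known variance. d) We have not determined the exact exponent for fixed $\eps$, or for $\gamma=0$.

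\appendix

\section{Proof of Lemma \ref{lm:hankel}}
\label{app:proofs}

We represent $\cL$ by a signed density that is positive to the right of a turning point and oscillates to its left. Polynomials of degree below $\nu^*\Lambda$ cannot concentrate at the turning point, while polynomials of higher degree can.

\emph{Step 1: Reductions.} It suffices to treat $\beta=1$. If $0<|\beta|\le1$, replacing $z$ by $z/\beta$ gives the case $\beta=1$ with $\Lambda/\beta^2\ge\Lambda$ in place of $\Lambda$. If $\beta=0$, write $h=h_++h_-$ with $h_\pm\to z^2/4\pm z^3/24$. Replacing $z$ by $\pm2z$ in $e^{\Lambda h_\pm}$ gives the case $\beta=1$ with $2\Lambda$ in place of $\Lambda$, and positive definiteness passes to the product. We may also assume that $\nu\le1/2$.

For large $\Lambda$, the function $h''$ has a real zero $z_0\to-1$. Put $g(\zeta)=h(z_0+\zeta)-h(z_0)-h'(z_0)\zeta$ and $t=-z_0\to1$. Uniformly on bounded sets,
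\begin{equation}\label{eq:g}
g(\zeta)=g_3\zeta^3+o(1)\zeta^4,\qquad\mbox{where $g_3$ is real and }g_3\to1/6.
\end{equation}
Removing an affine function with bounded coefficients from $h$ translates the polynomials by a bounded amount and multiplies $\cL$ by $e^{O(\Lambda)}$. Neither statement of the lemma is affected. So from now on $\cL[Q]=Q(\Lambda^{-1}\partial_\zeta)e^{\Lambda g(\zeta)}|_{\zeta=t}$.

\emph{Step 2: A signed density.} Choose a large constant $D\ge2$, and then a large constant $R$. For real $x$, define the real function
$$w(x)=\frac\Lambda{2\pi\ii}\int_{1-\ii R}^{1+\ii R}\exp\{\Lambda(g(\zeta)-(\zeta-t)x)\}\,d\zeta.$$
We claim that for large $\Lambda$ and every polynomial $Q$ of degree at most $\Lambda$,
\begin{equation}\label{eq:rep}
\Big|\cL[Q]-\int_{-D}^DQ(x)w(x)\,dx\Big|\le e^{-\Lambda}\max_{[1/2,1]}|Q|.
\end{equation}

Let $\Gamma_a$ be the polygonal path through $1-\ii R$, $a-\ii R$, $a+\ii R$ and $1+\ii R$. Use $\Gamma_{3/2}$ in the definition of $w(x)$ when $x>0$, and $\Gamma_{1/2}$ when $x<0$. For complex $\omega$ with $|\omega-t|\le1/4$, integrating first in $x$ gives
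\begin{align*}
\int_{-D}^De^{\Lambda(\omega-t)x}w(x)\,dx
&=\frac1{2\pi\ii}\int_{\Gamma_{3/2}}e^{\Lambda g(\zeta)}\frac{1-e^{\Lambda(\omega-\zeta)D}}{\zeta-\omega}\,d\zeta\\
&\quad-\frac1{2\pi\ii}\int_{\Gamma_{1/2}}e^{\Lambda g(\zeta)}\frac{1-e^{-\Lambda(\omega-\zeta)D}}{\zeta-\omega}\,d\zeta.
\end{align*}
By Cauchy's formula, the terms that do not involve $D$ add up to $e^{\Lambda g(\omega)}$. The other terms are $O(e^{\Lambda(1-D/5)})$ on the vertical sides and $O(e^{\Lambda(1+D-R^2/4)})$ on the horizontal sides. By Cauchy's estimates at $\omega=t$, the quantity $|\cL[x^k]-\int_{-D}^Dx^kw|$ is at most $4^\Lambda$ times this error for all $k\le\Lambda$. Finally, the second inequality in \eqref{eq:poly} gives $\|Q\|\le C_0^\Lambda\max_{[1/2,1]}|Q|$ with an absolute constant $C_0$. This proves \eqref{eq:rep} when $D$ and $R$ are large enough.

\emph{Step 3: Estimates for $w$.} Let $V(x)=\frac13(2x_+)^{3/2}-x$. Then $V'\ge-1$ everywhere, $|V'|\le1$ on $(-\infty,2]$, and $V\le0$ on $[1/2,1]$. We show that, uniformly in the stated ranges,
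\begin{align}
|w(x)|&\le C\Lambda\exp\{\Lambda(tx+o(1)x^2)\},&&|x|\le D,\label{eq:w1}\\
|w(x)|&\le\exp\{-\Lambda V(x)+o(\Lambda)\},&&|x|\le D,\label{eq:w2}\\
w(x)&\ge\exp\{-\Lambda V(x)-o(\Lambda)\},&&x_0\le x\le D,\mbox{ for each fixed }x_0>0,\label{eq:w3}\\
\Lambda^{-2/3}e^{-\Lambda tx}w(x)&\to2^{1/3}\mathrm{Ai}(2^{1/3}s),&&x=s\Lambda^{-2/3},\ s\mbox{ bounded}.\label{eq:w4}
\end{align}

For \eqref{eq:w1}, put $q_0=2\sqrt{|x|}\le R$ and integrate along the polygonal path through $1-\ii R$, $-\ii q_0$, $\ii q_0$ and $1+\ii R$. On the imaginary axis, \eqref{eq:g} gives $\re(g(\zeta)-\zeta x)=o(1)x^2$. On the upper slanted side, $\zeta=p+\ii q$ with $0\le p\le1$ and $q=(1-p)q_0+pR\ge\max\{q_0,pR\}$. There
$$\re(g(\zeta)-\zeta x)\le g_3(p^3-3pq^2)+pq^2/4+o(1)q^4\le-pq^2/8+o(1)q^4.$$
This is at most $o(1)x^2$, because $q^4\le128x^2+8R^2pq^2$. The lower side is symmetric. This proves \eqref{eq:w1}, and with it \eqref{eq:w2} for $x\le0$.

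For the other estimates, use the polygonal path through $1-\ii R$, $a$ and $1+\ii R$, where $0\le a\le\sqrt{2D}+1$. On this path $\zeta=a+p\pm\ii q$ with $p=\tau(1-a)$, $q=\tau R$ and $0\le\tau\le1$. The ratio $(3a+p)/(a+p)$ is bounded in terms of $D$. So for large $R$,
\begin{equation}\label{eq:descent}
\re\left(\frac{\zeta^3-a^3}6-\frac{a^2}2(\zeta-a)\right)=\frac{p^2(3a+p)}6-\frac{q^2(a+p)}2\le-\frac{q^2(a+p)}4.
\end{equation}
Taking $a=\sqrt{2x}$ gives \eqref{eq:w2} for $x\ge0$, since then $a^3/6-(a-1)x=-V(x)$.

For \eqref{eq:w3}, take instead the real solution $a=\sqrt{2x}+o(1)$ of $g'(a)=x$. The function $g(\zeta)-g(a)-x(\zeta-a)$ differs from the cubic in \eqref{eq:descent} by $o(1)|\zeta-a|^2$. Since $a+p\ge\min\{a,1\}$, its real part is at most $-\tau^2/C$. Laplace's method gives, uniformly for $x_0\le x\le D$,
$$w(x)=(1+o(1))\sqrt{\frac\Lambda{2\pi g''(a)}}\,\exp\{\Lambda(g(a)-(a-t)x)\},$$
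and \eqref{eq:w3} follows. For \eqref{eq:w4}, take $a=0$ and rescale $\zeta$ by $\Lambda^{-1/3}$. On this path $\re g(\zeta)\le-|\zeta|^3/C$. Dominated convergence then yields the Airy integral $(2\pi\ii)^{-1}\int e^{\zeta^3/6-s\zeta}d\zeta$.

\emph{Step 4: The critical measure.} Let $b=\pi^2/8$ and
$$G(z)=\frac{\sqrt{2z}}\pi\arcsin\sqrt{b/z}-\frac12.$$
This function is bounded and analytic off $[0,b]$. As $\sqrt{2b}=\pi/2$, we have $G(z)\sim b/(12z)$ at infinity. Its boundary values on $(0,b)$ are
$$\tfrac12V'(x)\mp\ii\,\frac{\sqrt{2x}}\pi\operatorname{arcosh}\sqrt{b/x}.$$
By Cauchy's formula, $G(z)=\int(z-y)^{-1}\sigma(dy)$, where $\sigma$ has density $\pi^{-2}\sqrt{2y}\operatorname{arcosh}\sqrt{b/y}$ on $(0,b)$. The total mass of $\sigma$ is $b/12=\nu^*$.

Let $U(z)=2\int\log|z-y|\,\sigma(dy)$, which is continuous on $\mathbb C$. On the real line let $\Phi=U-V$. Then $\Phi'=2\re G-V'$, that is,
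$$\Phi'(x)=\begin{cases}\frac2\pi\sqrt{2|x|}\operatorname{arsinh}\sqrt{b/|x|},&x<0,\\ 0,&0\le x\le b,\\ \sqrt{2x}\,\big(\frac2\pi\arcsin\sqrt{b/x}-1\big),&x>b.\end{cases}$$
So $\Phi$ is constant on $[0,b]$, and this constant is its maximum. On $(-\infty,0)$ we have $\Phi''=U''<0$, so $\Phi'$ decreases strictly to $\Phi'(0)=0$.

\emph{Step 5: Proof of a).} Fix a small $\eta\in(0,1/2)$ and let $I=[\eta,b+\eta]$. Let $\mathfrak g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. For $x\le\eta/2$ we have $\mathfrak g(x)\ge\operatorname{arcosh}(1+\eta/b)$, which is of order $\sqrt\eta$.

Let $P\ne0$ be real, of degree at most $\nu\Lambda$, and put $S=\max_IP^2e^{-\Lambda V}$. The function
$$\Lambda^{-1}\log|P(z)|^2-U(z-\eta)+2(\nu^*-\nu)\mathfrak g(z)$$
is subharmonic off $I$ and bounded above near infinity. It is therefore bounded by its maximum on $I$. Recall that $\Phi$ is maximal on $[0,b]$, and note that $|V(x-\eta)-V(x)|\le\eta$ for $x\le2$. It follows that for $x\le\eta/2$,
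$$P(x)^2e^{-\Lambda V(x)}\le S\exp\{\Lambda(2\eta-2(\nu^*-\nu)\mathfrak g(x))\}\le Se^{-c_0\Lambda},$$
where $c_0>0$ if $\eta$ is small enough. By \eqref{eq:w2}, the interval $[-D,\eta/2]$ contributes at most $Se^{-c_0\Lambda+o(\Lambda)}$ in absolute value to $\int P^2w$.

On $[\eta/2,D]$ the density $w$ is positive, by \eqref{eq:w3}. Choose a subinterval of $I$ of length $1/\Lambda$ that contains a point where $S$ is attained. Applying the first inequality of \eqref{eq:poly} to $P^2$ on this subinterval shows that $[\eta/2,D]$ contributes at least $Se^{-o(\Lambda)}$. The error in \eqref{eq:rep} is at most $Se^{-\Lambda}$, because $V\le0$ on $[1/2,1]\subset I$. All these estimates are uniform in $P$, so $\cL[P^2]>0$ for large $\Lambda$.

\emph{Step 6: Proof of b).} Again fix a small $\eta\in(0,1/2)$. We build $P$ from three factors. Let $k=\lceil\nu^*\Lambda\rceil$, let $y_l$ be the $(l/k)$-quantile of $\sigma/\nu^*$, and put
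$$P_1(x)=\prod_{l=1}^k(x-\eta-y_l),\qquad\varphi=\Lambda^{-1}\log P_1^2.$$
The measures $\Lambda^{-1}\sum_l\delta_{y_l}$ converge weakly to $\sigma$. Hence $\varphi(x)$ converges to $U(x-\eta)$, together with its derivatives, uniformly on $[-D,\eta/2]$. Also $\varphi(x)\le U(x-\eta)+o(1)$ uniformly on $[-D,D]$. To see this, truncate the logarithm from below and use that $\sigma$ has a bounded density. On $[-D,\eta/2]$, direct differentiation gives $\varphi''\le-2\nu^*/(D+2)^2$.

Let $\ell=\varphi'(0)+t$. Then $\ell\to\Phi'(-\eta)>0$. Put
$$P_2(x)=\big(1-x/(2D)\big)^{\lfloor\ell D\Lambda\rfloor},\qquad\Pi=P_1P_2/P_1(0).$$
On $[-D,D]$ we have $P_2(x)^2\le e^{1-\Lambda\ell x}$. We claim that
\begin{equation}\label{eq:flat}
\Pi^2|w|\le C\Lambda\ \mbox{ on }[-D,D],\qquad\Pi^2\le1\ \mbox{ on }[1/2,1].
\end{equation}
On $[-D,\eta/2]$ this follows from \eqref{eq:w1}. The linear terms cancel by the choice of $\ell$, and the bound on $\varphi''$ absorbs the term $o(1)x^2$. On $[\eta/2,D]$, we use $V(x)\ge V(x-\eta)-\eta$ and $V(-\eta)=\eta$ to get
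$$\Lambda^{-1}\log\Pi(x)^2-V(x)\le\Phi(x-\eta)-\Phi(-\eta)-\Phi'(-\eta)x+o(1).$$
The right side is bounded above by a negative constant, because $\Phi'<\Phi'(-\eta)$ on $(-\eta,\infty)$. With \eqref{eq:w2}, and with $V\le0$ on $[1/2,1]$, this proves \eqref{eq:flat}.

The Airy function takes negative values. By \eqref{eq:w4} there is an interval $J=[x_1-\varrho,x_1+\varrho]$, with $x_1$ and $\varrho>0$ fixed multiples of $\Lambda^{-2/3}$, on which $w(x)\le-\Lambda^{2/3}e^{\Lambda tx}/C$. On $J$ we have $\Lambda x^2\to0$, and so $\Pi(x)^2e^{\Lambda tx}\to1$. Thus $\Pi^2w\le-\Lambda^{2/3}/C$ on $J$.

Let $T_j$ be the Chebyshev polynomial of degree $j=\lfloor\eta\Lambda\rfloor$, and put
$$P_3(x)=T_j\left(1+\frac{\varrho^2-(x-x_1)^2}{2D^2}\right),\qquad P=\Pi P_3.$$
Then $|P_3|\le1$ on $[-D,D]\setminus J$, and $P_3\ge\frac12\exp(\Lambda^{1/3}/C)$ on the middle half of $J$. The degree of $P$ is $(\nu^*+D\Phi'(-\eta)+2\eta+o(1))\Lambda$. This is below $\nu\Lambda$ if $\eta$ is small enough, since $D$ does not depend on $\eta$. By \eqref{eq:rep} and \eqref{eq:flat},
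$$\cL[P^2]\le C\Lambda-C^{-1}\exp(\Lambda^{1/3}/C)\le-1$$
for large $\Lambda$. Finally, $|P_1(0)|\ge\eta^k$, and $\|P_1\|$, $\|P_2\|$ and $\|P_3\|$ are all $e^{O(\Lambda)}$. Hence $\|P^2\|\le e^{O(\Lambda)}$. \qed

\end{document}
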